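\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\FF}{\mathcal{F}}

\title{A Short Proof of the Concentration Bound for TD(0)\\ with Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the all-time concentration bound of Chandak and Borkar for TD(0) with linear function approximation, run without projection along one trajectory of a Markov chain. We average the random coefficients of the recursion, instead of the noise evaluated at the iterates. This average is a bounded function of the chain alone, and the Azuma--Hoeffding inequality shows that it is small. A change of variable and a deterministic induction then give the bound. No Poisson equation, truncation or stopping time is needed.
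\end{abstract}

\section{Introduction}\label{sec:intro}

TD(0) estimates the discounted value function of a fixed policy from observed transitions, usually as a linear combination of a few features \citep{TVR}. \citet{CB} studied the online algorithm, driven by one trajectory of a finite Markov chain and run without projection. They showed that an iterate which is near the limit at time $n_0$ is, with high probability, followed by iterates which are near the limit \textit{at all later times}. The purpose of this paper is to prove their theorem by a simpler argument.

Two difficulties shape the original proof. The noise is Markovian, which leads to two Poisson equations and to summations by parts with five remainder terms. The noise also grows with the iterate, for which no uniform almost sure bound is available. This leads to truncated iterates and a recursion on the probabilities of bad events. Both steps are laborious because the sums to be bounded contain the iterates.

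We keep the iterates out of these sums. The noise of TD(0) is a product $N_nu_n$, where the matrix $N_n$ depends only on the current transition and $u_n$ is the error $e_n$ with a $1$ appended. Let $G_n$ be the running average of the \textit{matrices} $N_n$, with weights set by the stepsizes. The proof has two independent parts.
\begin{enumerate}
\item The noise cancels from the recursion for $e_n-G_nu_n$. An induction then proves the desired bound on every sample path on which $G_n$ stays small.
\item $G_n$ is an average of bounded functions of the chain with deterministic weights. It is therefore small with high probability.
\end{enumerate}
The only result quoted without proof is the geometric convergence of a finite irreducible aperiodic chain to its stationary distribution.

\subsection{Related Works}

Several all-time bounds for Markov noise have appeared since the theorem was first posted in 2023. \citet{Qian} discretize the mean ODE over intervals of diminishing length. \citet{AMZ} correct an exponential Lyapunov function by the solution of a Poisson equation, and compare the iterates with those of a projected algorithm. For TD(0), \citet{LO} combine a Poisson equation, summation by parts and a high probability induction on the size of the iterates. These papers prove different statements, which in several respects go beyond the one considered here.

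Closest to our argument is the elementary analysis of \citet{Chandak26}. Following \citet{BC}, it subtracts a running average of the noise from the iterate, and we adopt this device. There the noise is a martingale difference sequence, and it is averaged along the iterates. In our notation, that amounts to averaging $N_ku_k$. Such an average has no a priori bound, so the proof decomposes according to the first time a good event fails and truncates the increments. Markov noise would require a further step. Averaging $N_k$ first, and multiplying by the \textit{current} $u_n$ afterwards, makes all of this unnecessary.

The other ingredients are classical. Deducing the behavior of a linear recursion, path by path, from averages of its coefficients is an established route to almost sure convergence and asymptotic rates \citep{WZ, Kouritzin, KS}. Our change of variable is a discrete form of the near-identity transformation used in averaging for differential equations \citep[Chapter 10]{Khalil}. Concentration for Markov chains by means of a Doob martingale is standard (see, e.g., \citealp{KR}). The contraction estimate and the bound on the averaging weights follow computations of \citet{CB}, and are proved again below. Our contribution is to combine these ideas so that they give the full non-asymptotic theorem with no probabilistic estimate involving the iterates.

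\subsection{Outline and Notation}

Section \ref{sec:background} describes the algorithm and the assumptions. The theorem is stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}, and Section \ref{sec:conclusions} concludes. Appendix \ref{app:mart} proves the form of the Azuma--Hoeffding inequality that we use. Appendix \ref{app:proofs} proves the two lemmas and a corollary.

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the induced operator norm of a matrix. Empty sums equal $0$ and empty products equal $1$.

\section{Background on TD(0)}\label{sec:background}

Let $\{Y_n\}$ be an irreducible aperiodic Markov chain on a finite set $\Scal$, with transition matrix $P$, stationary distribution $\pi$ and any initial distribution. Put $D_\pi=\mathrm{diag}(\pi)$ and $\|v\|_\pi^2=v^TD_\pi v$. Let $r\in\RR^{\Scal}$ be the reward and $0<\gamma<1$ the discount factor. The value function $(I-\gamma P)^{-1}r$ is approximated by $\Phi x$, where $\Phi$ has $d$ linearly independent columns and its rows are $\varphi(s)^T$, $s\in\Scal$. TD(0) updates the weights $x\in\RR^d$ by
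\begin{equation}\label{TD0}
x_{n+1}=x_n+a(n)\varphi(Y_n)\Big(r(Y_n)+\gamma\varphi(Y_{n+1})^Tx_n-\varphi(Y_n)^Tx_n\Big).
\end{equation}

\subsection{Assumptions}

Both assumptions are taken from \citet{CB}.
\begin{enumerate}
\item The largest singular value $\lambda_M$ of $\Phi^T\sqrt{D_\pi}$ satisfies
\begin{equation}\label{features}
\lambda_M<\frac{\sqrt{2(1-\gamma)}}{1+\gamma}.
\end{equation}
\item For some $d_1,d_3>0$ and $0<d_2\le1$, the stepsizes satisfy
\begin{equation}\label{steps}
a(n)<1,\qquad \frac{d_1}{n+1}\le a(n)\le\frac{d_3}{(n+1)^{d_2}}.
\end{equation}
\end{enumerate}
They also require $a(n)$ to be non-increasing, which we do not need. We use \eqref{steps} only for $n\ge n_0$.

\subsection{Formulation as a Stochastic Approximation Iteration}

Iteration \eqref{TD0} reads $x_{n+1}=x_n+a(n)(h_n-A_nx_n)$, where
\[
A_n=\varphi(Y_n)\big(\varphi(Y_n)-\gamma\varphi(Y_{n+1})\big)^T,\qquad h_n=\varphi(Y_n)r(Y_n).
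\]
The stationary means of these coefficients are $A=\Phi^TD_\pi(I-\gamma P)\Phi$ and $h=\Phi^TD_\pi r$.

\begin{lemma}\label{lem:contraction}
We have $\|I-A\|\le\alpha<1$, where
\[
\alpha=\sqrt{1-\Big(2(1-\gamma)-\lambda_M^2(1+\gamma)^2\Big)\min_{\|x\|=1}\|\Phi x\|_\pi^2}.
\]
\end{lemma}

See Appendix \ref{app:proofs} for the proof. It follows that $A$ is invertible, and $x^*=A^{-1}h$ is the unique fixed point of the mean map $x\mapsto x+h-Ax$. Define
\[
e_n=x_n-x^*,\qquad u_n=\begin{pmatrix}e_n\\1\end{pmatrix}\in\RR^{d+1},\qquad
N_n=\big[\,A-A_n\ \big|\ h_n-A_nx^*\,\big]\in\RR^{d\times(d+1)}.
\]
Then \eqref{TD0} becomes
\begin{equation}\label{SA}
e_{n+1}=e_n+a(n)\big(-Ae_n+N_nu_n\big).
\end{equation}

The matrix $N_n$ is a fixed function of $(Y_n,Y_{n+1})$ with stationary mean zero. In particular it is measurable with respect to $\FF_n\coloneqq\sigma(Y_0,\dots,Y_{n+1})$, and its norm is at most a constant $N_{\max}>0$. With $\bar N(s)=E[N_0\mid Y_0=s]$, the Markov property gives
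\[
E[N_k\mid\FF_j]=\sum_{s\in\Scal}\big(P^{k-j-1}(Y_{j+1},s)-\pi(s)\big)\bar N(s),\qquad j<k.
\]
By the convergence theorem for finite chains \citep[Theorem 4.9]{LP}, there are $C_0\ge1$ and $0<\rho<1$ such that $\sum_s|P^i(s',s)-\pi(s)|\le C_0\rho^i$ for all $s'\in\Scal$ and $i\ge0$. Hence, with $C=C_0N_{\max}/\rho$,
\begin{equation}\label{mixing}
\|N_k\|\le C,\qquad \big\|E[N_k\mid\FF_j]\big\|\le C\rho^{k-j},\qquad 0\le j\le k.
\end{equation}

\section{Main Result}\label{sec:main}

Let $p=\min\{d_1,d_2\}$, and define
\[
b_k(n)=\sum_{m=k}^na(m),\qquad \beta_k(n)=\frac{1}{k^{d_2-p}\,n^{p}}.
\]
These are the sequences of \citet{CB}, with the two cases of $\beta_k(n)$ written as one formula.

\begin{theorem}\label{thm:main}
There is a constant $D>0$ such that, for all $0<\delta\le1$, $0<\epsilon\le1$ and $n\ge n_0\ge1$, the following hold.
\begin{enumerate}
\item[(a)] The inequality
\begin{equation}\label{bound}
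\|x_m-x^*\|\le e^{-(1-\alpha)b_{n_0}(m-1)}\epsilon+\delta
\end{equation}
holds for all $n_0\le m\le n$ with probability at least
\[
1-2d\sum_{m=n_0+1}^ne^{-D\delta^2/\beta_{n_0}(m-1)}-\Pr(\|x_{n_0}-x^*\|>\epsilon).
\]
\item[(b)] It holds for all $m\ge n_0$ with probability at least
\[
1-2d\sum_{m\ge n_0+1}e^{-D\delta^2/\beta_{n_0}(m-1)}-\Pr(\|x_{n_0}-x^*\|>\epsilon).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem 1 of \citet{CB} has the same $\alpha$ and the same form of probability bound.\footnote{They write ``exceeding'' for ``at least''. For $n=n_0$ both sides can equal $1$, so only the weak inequality can be meant. For $n>n_0$, and in (b), any smaller $D$ makes our inequality strict.} It asserts the existence of further constants $c_1,c_2>0$, assumes $\alpha+a(n_0)c_1<1$, and has
\[
\frac{a(n_0)(c_2+c_1\epsilon)+\delta}{1-\alpha-a(n_0)c_1}
\]
in place of $\delta$ in \eqref{bound}. This quantity is larger than $\delta$. Both parts of their theorem therefore follow from Theorem \ref{thm:main}, for any choice of $c_1,c_2>0$.
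\end{remark}

\begin{remark}
The proof gives the following value, which does not depend on $n_0$, $n$, $\epsilon$ or $\delta$:
\[
D=\frac1{d_3}\left(\frac{(1-\alpha)(1-\rho)}{48\,d\,C(C+3)}\right)^2.
\]
\end{remark}

\begin{remark}
\citet[Remark 3]{CB} ask for a bound that decays with $m$. Such bounds are now known for Markov noise \citep{Qian, AMZ}. Our proof also gives one, if $\delta$ is allowed to vary with $m$. We record it for harmonic stepsizes; it is not used in proving Theorem \ref{thm:main}.
\end{remark}

\begin{corollary}\label{cor}
Let $a(n)=d_1/(n+1)$ with $(1-\alpha)d_1\ge2$, and let $0<\epsilon,\zeta\le1$. Put $\delta_m=\sqrt{8\log(2dm^2/\zeta)/(Dm)}$, and take $n_0\ge d_1$ with $\delta_{n_0}\le1$. Then, with probability at least $1-\zeta-\Pr(\|x_{n_0}-x^*\|>\epsilon)$,
\[
\|x_m-x^*\|\le\left(\frac{n_0+1}{m+1}\right)^2\epsilon+\delta_m\qquad\text{for all }m\ge n_0.
\]
\end{corollary}

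\section{Proof of the Main Result}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Define the running average of the matrices $N_m$ by
\begin{equation}\label{G}
G_{n_0}=0,\qquad G_{m+1}=(1-a(m))G_m+a(m)N_m,
\end{equation}
and put
\[
\eta=\frac{(1-\alpha)\delta}{6(C+3)},\qquad \epsilon_m=e^{-(1-\alpha)b_{n_0}(m-1)}\epsilon.
\]
We first show that \eqref{bound} holds for $n_0\le m\le n$ on every sample path satisfying
\begin{equation}\label{good}
\|e_{n_0}\|\le\epsilon\qquad\text{and}\qquad\|G_m\|\le\eta\quad\text{for all }n_0<m\le n.
\end{equation}

Fix such a path and let $y_m=e_m-G_mu_m$. By \eqref{SA} and \eqref{G}, the term $a(m)N_mu_m$ cancels in $e_{m+1}-G_{m+1}u_m$, which equals $(1-a(m))y_m+a(m)(I-A)e_m$. Therefore
\[
y_{m+1}=(1-a(m))y_m+a(m)(I-A)e_m-G_{m+1}(u_{m+1}-u_m).
\]
Let $n_0\le m<n$. We have $\|I-A\|\le\alpha$ and $\|e_m\|\le\|y_m\|+\eta\|u_m\|$. Since $\|A\|\le2$ and $\|N_m\|\le C$, equation \eqref{SA} also gives $\|u_{m+1}-u_m\|\le a(m)(C+2)\|u_m\|$. Hence
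\begin{equation}\label{drift}
\|y_{m+1}\|\le\big(1-(1-\alpha)a(m)\big)\|y_m\|+a(m)(C+3)\eta\|u_m\|.
\end{equation}

We prove by induction that $\|y_m\|\le\epsilon_m+\delta/2$ for $n_0\le m\le n$. This is true at $n_0$, because $y_{n_0}=e_{n_0}$. Whenever it is true at $m$, we have
\[
\|u_m\|\le1+\|y_m\|+\eta\|u_m\|\le\tfrac52+\tfrac16\|u_m\|,
\]
so that $\|u_m\|\le3$. If $m<n$, then \eqref{drift} and the choice of $\eta$ yield
\[
\|y_{m+1}\|\le\big(1-(1-\alpha)a(m)\big)\Big(\epsilon_m+\frac\delta2\Big)+(1-\alpha)a(m)\frac\delta2\le\epsilon_{m+1}+\frac\delta2,
\]
where we used $1-t\le e^{-t}$. This closes the induction. Thus $\|e_m\|\le\|y_m\|+3\eta\le\epsilon_m+\delta$ for $n_0\le m\le n$, which is \eqref{bound}.

It remains to estimate the probability of \eqref{good}. The next lemma concerns only the Markov chain, and is proved in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:G}
Let $c=(1-\rho)^2/(64d^2C^2d_3)$. For all $m\ge n_0\ge1$ and $t>0$,
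\[
\Pr(\|G_{m+1}\|>t)\le2d\,e^{-ct^2/\beta_{n_0}(m)}.
\]
\end{lemma}

Take $t=\eta$, so that $ct^2=D\delta^2$ with $D=c(1-\alpha)^2/(36(C+3)^2)$. A union bound over the conditions in \eqref{good} proves (a). The events in (a) decrease to the event in (b) as $n\uparrow\infty$, which proves (b).
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The all-time bound for TD(0) reduces to a deviation inequality for a weighted average along the Markov chain, together with a deterministic induction. Apart from the stepsize conditions, we used only the affine form \eqref{SA}, the bound $\|I-A\|<1$, and the estimate \eqref{mixing} for the adapted sequence $\{N_k\}$. The proof therefore applies to any linear stochastic approximation with these three properties. We have not tried to optimize $D$. As in the original theorem, the term $\Pr(\|x_{n_0}-x^*\|>\epsilon)$ has to be estimated separately.

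\appendix

\section{A Martingale Inequality}\label{app:mart}

This is the inequality of \citet{Hoeffding} and \citet{Azuma}. We include the usual proof to show that the two-sided bound does not require the first term to have mean zero.

\begin{theorem}\label{thm:azuma}
Let $X_0,\dots,X_\ell$ be a real martingale with $|X_0|\le q_0$ and $|X_j-X_{j-1}|\le q_j$ for $1\le j\le\ell$, where the $q_j$ are positive constants. Let $Q=\sum_{j=0}^\ell q_j^2$. Then $\Pr(|X_\ell|\ge t)\le2e^{-t^2/(2Q)}$ for all $t>0$.
\end{theorem}

\begin{proof}
Let $\lambda=t/Q$. On $[-q_j,q_j]$ the convex function $z\mapsto\cosh(\lambda(X_{j-1}+z))$ lies below its chord, whose value at $z=0$ is $\cosh(\lambda X_{j-1})\cosh(\lambda q_j)$. The increment $X_j-X_{j-1}$ has conditional mean zero, so $E\cosh(\lambda X_j)\le\cosh(\lambda q_j)\,E\cosh(\lambda X_{j-1})$. Also $\cosh(\lambda X_0)\le\cosh(\lambda q_0)$. Therefore
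\[
\tfrac12e^{\lambda t}\Pr(|X_\ell|\ge t)\le E\cosh(\lambda X_\ell)\le\prod_{j=0}^\ell\cosh(\lambda q_j)\le e^{\lambda^2Q/2}.\qedhere
\]
\end{proof}

\section{Technical Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:contraction}}

\begin{proof}
Let $\|x\|=1$ and $v=\Phi x$. By Jensen's inequality, $\|Pv\|_\pi^2\le\sum_{s,s'}\pi(s)P(s,s')v(s')^2=\|v\|_\pi^2$. Hence
\[
x^TAx=v^TD_\pi(v-\gamma Pv)\ge(1-\gamma)\|v\|_\pi^2,\qquad
\|Ax\|\le\lambda_M\|v-\gamma Pv\|_\pi\le\lambda_M(1+\gamma)\|v\|_\pi.
\]
Expanding the square gives
\[
\|x-Ax\|^2\le1-\Big(2(1-\gamma)-\lambda_M^2(1+\gamma)^2\Big)\|\Phi x\|_\pi^2.
\]
The bracket is positive by \eqref{features}, so maximizing over $x$ gives $\|I-A\|\le\alpha$. Since $\Phi$ has full column rank and $\pi(s)>0$ for all $s$, we have $\min_{\|x\|=1}\|\Phi x\|_\pi>0$, and so $\alpha<1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:G}}

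\begin{proof}
By \eqref{G}, $G_{m+1}=\sum_{k=n_0}^mw_kN_k$, where $w_k=a(k)\prod_{i=k+1}^m(1-a(i))$. These weights are positive and sum to $1-\prod_{i=n_0}^m(1-a(i))\le1$. By \eqref{steps}, $\sum_{i=k+1}^ma(i)\ge p\log\frac{m+2}{k+2}$. Since $p\le d_2\le1$, it follows that
\[
w_k\le\frac{d_3}{(k+1)^{d_2}}\left(\frac{k+2}{m+2}\right)^p\le\frac{2d_3}{(k+1)^{d_2-p}\,m^p}\le2d_3\beta_{n_0}(m)\eqqcolon\bar w.
\]

Fix an entry $g$ of $G_{m+1}$, and consider the martingale $X_j=E[g\mid\FF_j]$, $n_0\le j\le m$, which ends at $X_m=g$. The terms $w_kN_k$ with $k<j$ are $\FF_{j-1}$-measurable and do not contribute to $X_j-X_{j-1}$. So \eqref{mixing} gives $|X_{n_0}|\le q_{n_0}$ and $|X_j-X_{j-1}|\le q_j$ for $j>n_0$, where
\[
q_j=2C\sum_{k=j}^mw_k\rho^{k-j}.
\]
Put $K=2C/(1-\rho)$. Then $q_j\le K\bar w$ and $\sum_jq_j\le K\sum_kw_k\le K$, so $\sum_jq_j^2\le K^2\bar w$.

The matrix $G_{m+1}$ has $d(d+1)\le2d^2$ entries. If its norm exceeds $t$, then some entry exceeds $t/(\sqrt2\,d)$ in absolute value. Theorem \ref{thm:azuma} and a union bound give
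\[
\Pr(\|G_{m+1}\|>t)\le4d^2\exp\left(-\frac{t^2}{4d^2K^2\bar w}\right)=\Big(2d\,e^{-ct^2/\beta_{n_0}(m)}\Big)^2.
\]
A probability is at most its own square root, so the lemma follows.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
Condition \eqref{steps} holds for $n\ge n_0$ with $d_2=1$ and $d_3=d_1\ge2$, and $\beta_{n_0}(m)=1/m$. For $m\ge n_0\ge2$ we have $\log(2dm^2/\zeta)\ge2$, so $\delta_m$ is non-increasing. Moreover,
\[
\frac{\delta_{m+1}}{\delta_m}\ge\frac m{m+1}\ge1-\frac{(1-\alpha)a(m)}2.
\]
In \eqref{good}, replace $\eta$ by $\eta_m=(1-\alpha)\delta_m/(12(C+3))$. Since $\eta_{m+1}\le\eta_m$, inequality \eqref{drift} holds with $\eta_m$. The hypothesis $\|y_m\|\le\epsilon_m+\delta_m/2$ again gives $\|u_m\|\le3$, and the induction step becomes
\[
\|y_{m+1}\|\le\big(1-(1-\alpha)a(m)\big)\Big(\epsilon_m+\frac{\delta_m}2\Big)+(1-\alpha)a(m)\frac{\delta_m}4\le\epsilon_{m+1}+\frac{\delta_{m+1}}2.
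\]
Thus $\|e_m\|\le\epsilon_m+\delta_m$. Here $\epsilon_m\le\big(\frac{n_0+1}{m+1}\big)^2\epsilon$, because $b_{n_0}(m-1)\ge d_1\log\frac{m+1}{n_0+1}$. Finally, Lemma \ref{lem:G} and $m-1\ge m/2$ give
\[
\sum_{m>n_0}\Pr(\|G_m\|>\eta_m)\le\sum_{m>n_0}2d\,e^{-D\delta_m^2m/8}=\sum_{m>n_0}\frac\zeta{m^2}\le\zeta.\qedhere
\]
\end{proof}

\end{document}
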